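# The Sharp Stability Rate for Derivatives of Multi-Stage Linear Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the derivative of the optimal value of a multi-stage linear stochastic program can be obtained from an approximation of the program. The parameter may enter costs, right-hand sides, and matrices. We assume twice continuously differentiable data and primal and dual solutions that obey a common square-integrable bound. We need no uniqueness, non-degeneracy, or regularity of the distribution. For a fixed number of stages and of variables per stage, we prove that if two such optimal values differ by at most $\varepsilon$ on the parameter interval, then their derivatives differ by $O(\exp(-c\sqrt{\log(1/\varepsilon)}))$ in $L^1$. The same estimate holds for the envelope formula evaluated at $\varepsilon$-optimal primal-dual pairs that obey the bound. The constants do not depend on the number of scenarios or constraints. The rate is sharp up to the constant in the exponent, already for two-stage problems with a bounded number of variables and arbitrarily many constraints. On this class, no estimator of the derivative has polynomial sample complexity.

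*Key words:* sensitivity analysis, envelope theorems, stability, sample complexity, stochastic dual dynamic programming

## 1. Introduction

Multi-stage stochastic linear programs (MSLPs) are rarely solved exactly. The random process is replaced by a tree, a lattice, or a sample, and the algorithm stops at a positive gap. Users nevertheless want derivatives of the optimal value $V(\theta)$, which serve as shadow prices and hedging ratios. In this paper, we determine how much an accurate optimal value says about its derivative.

Terça and Wozabal (2021) compute $V'(\theta)$ by sampling the envelope formula along a policy found by stochastic dual dynamic programming (SDDP). They allow $\theta$ to enter all data, including matrix coefficients such as storage efficiencies. They expect a good approximation of the process to yield accurate derivatives, and they support this numerically without giving an error bound. Bonnans et al. (2012) treat parameters in the objective. Guigues et al. (2023) give directional derivatives for finitely many scenarios.

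If $\theta$ enters affinely, and only in the costs or only in the right-hand sides, then $V$ is convex or concave. Convergence of values then implies convergence of derivatives (Rockafellar 1970, Theorem 24.5). With a parameter in the matrices, this structure is lost. Lipschitz continuity is no substitute, as the functions $\varepsilon\sin(\theta/\varepsilon)$ show.

Several results come close to this question. Milgrom and Segal (2002) and Bolte et al. (2026) prove envelope formulas at almost every parameter without uniqueness, for saddle point problems and for definable problems, respectively. They concern exact solutions of one fixed problem. Semi-algebraic arguments bound the number of smooth pieces of $V$, but the bound grows with the scenario tree. Convergence of subgradients of sample averages is known under weak convexity (Davis and Drusvyatskiy 2022, Ruan 2024) and under separability or definability (Tian and Royset 2026), while uniform convergence fails in general (Tian and Royset 2025). These papers study a single expectation. To our knowledge, no distribution-free error bound is available for general parameters when expectations and maximizations alternate.

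We prove such a bound. Consider two problems with $T$ stages, $n$ variables per stage, and data that are twice continuously differentiable in $\theta\in[0,1]$. Assume that both have primal and dual solutions that are dominated, in the sense of Section 2, by a random variable with second moment at most $M$. Theorem 1 shows that

$$\sup_\theta|V(\theta)-\tilde V(\theta)|\le\varepsilon\quad\Longrightarrow\quad\int_0^1|V'-\tilde V'|\,d\theta\le CM\exp\Big(-c\sqrt{\log(1/\varepsilon)}\Big),$$

where $c$ and $C$ depend only on $T$ and $n$. The two problems need not be related in any other way. The theorem also covers approximate primal-dual solutions.

The rate is slower than every power of $\varepsilon$. Theorem 2 shows that it is attained by two-stage problems with a bounded number of variables and a growing number of constraints. Hence, to guarantee an average error $\delta$ in the derivative on this class, an error $\exp(-K\log^2(1/\delta))$ in the value suffices for a large constant $K$ and does not suffice for a small one.

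The paper is organized as follows. Section 2 introduces the problem class and approximate solutions. Section 3 proves the stability theorem and applies it to SDDP. Section 4 contains the examples that show sharpness, and Section 5 concludes.

## 2. Approximate Solutions and the Envelope Formula

Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ be a filtration with $\mathcal F_1$ trivial, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $\theta\in\Theta=[0,1]$, we consider

$$V(\theta)=\sup_x\Big\{\mathbb E\sum_{t=1}^T\langle c_t(\theta),x_t\rangle:\ W_t(\theta)x_t+B_t(\theta)x_{t-1}\le h_t(\theta),\ t=1,\dots,T\Big\}.\tag{1}$$

The decisions $x_t\in\mathbb R^n$ are adapted and square-integrable, and $x_0=0$. The data are adapted and pathwise twice continuously differentiable in $\theta$, and $c_t(\theta)$ is square-integrable. The number of constraints is arbitrary.

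For an adapted multiplier process $\lambda\ge0$, let

$$a_t(\lambda,\theta)=\big(\langle\lambda_t,h_t(\theta)\rangle,\ -B_t(\theta)^\top\lambda_t,\ c_t(\theta)-W_t(\theta)^\top\lambda_t\big).$$

The Lagrangian equals $\mathbb E\sum_t\langle a_t(\lambda,\theta),(1,x_{t-1},x_t)\rangle$. With primes denoting derivatives in $\theta$, the envelope formula is

$$G(x,\lambda,\theta)=\mathbb E\sum_t\langle a_t'(\lambda,\theta),(1,x_{t-1},x_t)\rangle.\tag{2}$$

The dual residual $r(\lambda,\theta)$ has the components $r_t=c_t-W_t^\top\lambda_t-\mathbb E_t[B_{t+1}^\top\lambda_{t+1}]$, where the last term is absent for $t=T$. All vector norms are Euclidean.

Fix a random variable $Z\ge0$. We call $(x,\lambda)$ *dominated* if each $a_t(\lambda,0)$ is square-integrable and, almost surely,

$$\sum_t|(1,x_{t-1},x_t)|^2\le Z^2,\qquad\sum_t|a_t'(\lambda,\eta)|^2\le Z^2,\qquad\sum_t|a_t''(\lambda,\eta)|^2\le Z^2\qquad\forall\eta\in\Theta.$$

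No uniform bound is needed for multipliers of constraints that do not depend on $\theta$.

A dominated pair is an *$\varepsilon$-solution at $\theta$* if

- $x$ is feasible at $\theta$,
- $\mathbb E|r(\lambda,\theta)|^2\le\varepsilon^2$, and
- both $\mathbb E\sum_t\langle c_t(\theta),x_t\rangle$ and $\mathbb E\sum_t\langle\lambda_t,h_t(\theta)\rangle$ are within $\varepsilon$ of $V(\theta)$.

We denote by $\mathcal G_\varepsilon(\theta)$ the set of values of (2) over all $\varepsilon$-solutions at $\theta$.

The class $\mathfrak M(T,n,M)$ consists of the problems (1), each equipped with a $Z$ with $\mathbb EZ^2\le M$, that have a $0$-solution at every $\theta$. For a solvable problem on a finite tree, linear programming duality provides the multipliers, so only the bound is an assumption. Enlarging $Z$, we take $\mathbb EZ^2=M\ge1$, and we set $M_t=\mathbb E_tZ^2$.

Our basic tool compares a multiplier at $\theta$ with a policy at another parameter $\eta$. Let $(x,\lambda)$ be dominated, with $x$ feasible at $\eta$. Define

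$$\beta_t^\circ=\mathbb E_t\sum_{u\ge t}\langle\lambda_u,h_u(\eta)-W_u(\eta)x_u-B_u(\eta)x_{u-1}\rangle,\qquad K_t=\mathbb E_t\sum_{u\ge t}\langle a'_u(\lambda,\theta),(1,x_{u-1},x_u)\rangle,$$

$$w_t=\mathbb E_t\sum_{u\ge t}\langle\lambda_u,h_u(\theta)\rangle,\qquad v_t=\mathbb E_t\sum_{u\ge t}\langle c_u(\eta),x_u\rangle.$$

Then $\beta_t^\circ+v_t=\mathbb E_t\sum_{u\ge t}\langle a_u(\lambda,\eta),(1,x_{u-1},x_u)\rangle$. Expanding $a_u$ around $\theta$ and collecting the coefficients of each $x_u$ gives

$$0\le\beta^\circ_t=w_t-v_t-\langle B_t(\theta)^\top\lambda_t,x_{t-1}\rangle+(\eta-\theta)K_t+R_t,\tag{3}$$

where $|K_t|\le M_t$ and $|R_t|\le\mathbb E_t\big[Z|r(\lambda,\theta)|+Z^2(\eta-\theta)^2/2\big]$.

**LEMMA 1.** *For a problem in $\mathfrak M(T,n,M)$, the function $V$ is $M$-Lipschitz. If it is differentiable at $\theta\in(0,1)$, then $\inf\mathcal G_\varepsilon(\theta)\le V'(\theta)\le\sup\mathcal G_\varepsilon(\theta)$ for every $\varepsilon>0$.*

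*Proof.* Take $x$ from a $0$-solution at $\theta$ and $\lambda$ from one at $\eta$. With $t=1$ and the two parameters interchanged, (3) yields

$$V(\theta)-V(\eta)\le(\theta-\eta)G(x,\lambda,\eta)+M(\theta-\eta)^2/2.$$

Since $|G|\le M$, summing over a fine partition proves the first claim. For $\eta$ close to $\theta$, the bound on $a'$ makes $(x,\lambda)$ an $\varepsilon$-solution at $\theta$. Moreover, $|G(x,\lambda,\eta)-G(x,\lambda,\theta)|\le M|\theta-\eta|$. Dividing by $\theta-\eta$ and letting $\eta$ tend to $\theta$ from each side proves the second claim. $\square$

## 3. Stability of Derivatives in Multi-Stage Stochastic Programming

We measure by a number $D(I)$ how much the terms $K_t$ vary on an interval $I$. If $D(I)$ is small, an entropy argument shows that the slack in (3) is much smaller still at most finer scales. Small slack in turn forces $D$ to be small on short subintervals. For a target accuracy $2^{-m}$, this halves $D$ every $O(m)$ binary scales. The target is therefore reached after $O(m^2)$ scales.

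### 3.1. Slack Kernels

Fix a problem in $\mathfrak M(T,n,M)$. In Sections 3.1 to 3.3, the constants in $C$ and $O(\cdot)$ depend only on $T$ and $n$. Constants $C_\gamma$ may also depend on a number $\gamma\in(0,1/2)$, which is chosen in Section 3.3. Let $q$ be the smallest odd integer with $q\ge\gamma^{-T-2}$. For an integer $m$ that is large in terms of $T$, $n$, and $\gamma$, put

$$\delta=2^{-m}\le1/q,\qquad l_0=(T+1)m,\qquad\Lambda=\lceil mq^2/\gamma^2\rceil,\qquad P=2^mq^{l_0+\Lambda},\qquad\Delta=P^{-Tm-2}.$$

Then

$$\log(1/\Delta)\le C_\gamma m^2.\tag{4}$$

We partition $\Theta$ into *cells* $i$ of length $\Delta$ with midpoints $\theta_i$. For $1\le l\le Tm+1$, we also partition it into *windows of level $l$*, which have length $P^{-l}$. A block $a$ of cells has length $|a|$ and midpoint $\theta_a$.

For a function $f$ of cells, $f(a)$ is its average over $a$. For a signed measure $\psi$ on cells, $f(\psi)=\sum_j\psi_jf(j)$ and $\|\psi\|=\sum_j|\psi_j|$. We say that $\psi$ *annihilates* $f$ if $f(\psi)=0$. These conventions apply to each argument of a kernel.

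Let $\varepsilon\le\Delta$. In each cell $i$, choose any parameter $\theta_i^*$ and any $\varepsilon$-solution $(x^i,\lambda^i)$ at $\theta^*_i$. Let $K_t(i,j)$ be the term $K_t$ in (3) formed from $(\lambda^i,\theta_i^*)$ and $(x^j,\theta_j^*)$, and let $K_{T+1}=0$. Thus $K_1(i,i)$ is the value of (2) for the pair chosen in cell $i$. Put

$$\bar x_t(j)=(1,\theta_j,x^j_t),\qquad y_t(j)=(1,\theta_j,x^j_{t-1},x^j_t).$$

**LEMMA 2.** *There are $\mathcal F_t$-measurable kernels $\beta_t(i,j)\ge0$ with the following properties.*

1. *$\mathbb E_t\beta_{t+1}\le3\beta_t$.*
2. *If $\psi$ annihilates $\bar x_{t-1}$, then $\beta_t(i,\psi)-\sum_j\psi_j(\theta_j-\theta_i)K_t(i,j)$ does not depend on $i$.*
3. *$\beta_1(i,j)=V(\theta_i)-V(\theta_j)+(\theta_j-\theta_i)K_1(i,j)+O\big(M(\Delta+(\theta_i-\theta_j)^2)\big)$.*

*Proof.* In (3), replace $\theta_j^*-\theta_i^*$ by $\theta_j-\theta_i$ and move the difference into $R_t$. Then $|R_t|\le\mathbb E_t\varrho$, where

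$$\varrho=Z|r(\lambda^i,\theta_i^*)|+Z^2\big(2\Delta+(\theta_i-\theta_j)^2\big).$$

Set $\beta_t=\beta_t^\circ-R_t+2\mathbb E_t\varrho$. This lies between $\beta_t^\circ+\mathbb E_t\varrho$ and $\beta_t^\circ+3\mathbb E_t\varrho$. Since $\mathbb E_t\beta^\circ_{t+1}\le\beta_t^\circ$, part 1 follows. Apart from $(\theta_j-\theta_i)K_t(i,j)$, each term of $\beta_t$ is a function of $j$ alone or is linear in $\bar x_{t-1}(j)$ for fixed $i$. This gives part 2. Part 3 follows from Lemma 1 and the definition of an $\varepsilon$-solution. $\square$

We next discard, separately in each scenario, cells with exceptionally large slack. Let $\Phi_t(j)=\sum_{I\ni j}\beta_t(I,j)/|I|$, where the sum runs over the windows containing $j$. By Lemma 2(3), $\Phi_1\le CmM\le M/\delta$. Let $S_1$ contain all cells, and let

$$S_t=\{j\in S_{t-1}:\Phi_t(j)\le\delta^{-t}M_t\}.$$

For $j\in S_t$ and every window $I\ni j$, the definition and Lemma 2(1) give

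$$\beta_t(I,j)\le\delta^{-T}M_t|I|,\qquad\mathbb E_t\big[M_{t+1}\mathbf 1_{\{j\notin S_{t+1}\}}\big]\le3\delta M_t.\tag{5}$$

Fix a window $I$. For $t\ge2$, let $\Psi_t(I)$ be the polytope of measures on $S_t\cap I$ that satisfy $\|\psi\|\le1$ and annihilate $\bar x_{t-1}$, and let $\hat K_t=K_t$. For $t=1$, let $\Psi_1(I)$ consist of all measures on $I$ with $\|\psi\|\le1$, and let $\hat K_1=K_1-\sigma_I$. Define

$$N_t(i;I)=\max_{\psi\in\Psi_t(I)}|\hat K_t(i,\psi)|,\qquad D_t(I)=\mathbb E\,N_t(I;I),\qquad D(I)=\sum_{t=1}^TD_t(I).$$

The constant $\sigma_I\in[-M,M]$ is chosen to minimize $D_1(I)$, and $N_{T+1}=D_{T+1}=0$. We have $N_t\le2M_t$. The average of $D_t$ over the subwindows of $I$ at any given level is at most $D_t(I)$.

Every finite set in $\mathbb R^p$ contains a *spanner*. This is a subset of at most $p$ vectors that generates every vector of the set with coefficients in $[-1,1]$. Indeed, a basis of the span with maximal absolute determinant has this property by Cramer's rule. This is Auerbach's construction (see Awerbuch and Kleinberg 2008).

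The vertices of $\Psi_t(I)$ have at most $n+3$ support points. Taking a spanner of their images under $y_t$, and padding with zeros, we obtain $\varphi^I_{t,1},\dots,\varphi^I_{t,2n+2}\in\Psi_t(I)$ such that

$$\text{every }\psi\in\Psi_t(I)\text{ satisfies }\ y_t(\psi)=\sum_k\alpha_k\,y_t(\varphi^I_{t,k})\ \text{ with }|\alpha_k|\le1.\tag{6}$$

We break all ties by fixed rules, so that choices made in stage $t$ are $\mathcal F_t$-measurable.

**LEMMA 3.** *Let $\|\cdot\|_*$ be an $\mathcal F_t$-measurable seminorm on functions of $i\in I$ with $\|f\|_*\le\kappa\max|f|$. Let $\psi$ be an $\mathcal F_t$-measurable measure on $S_t\cap I$ that annihilates $y_t$, has $O(1)$ support points, and satisfies $\|\psi\|=O(1)$. Then*

$$\|\hat K_t(\cdot,\psi)\|_*\le C\,\mathbb E_t\max_{\varphi\in\Psi_{t+1}(I)}\|K_{t+1}(\cdot,\varphi)\|_*+C\kappa\delta M_t.$$

*For $t=T$, the left-hand side is zero.*

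*Proof.* Since $\psi$ annihilates $y_t$, we have $\hat K_t(\cdot,\psi)=\mathbb E_tK_{t+1}(\cdot,\psi)$. If the support of $\psi$ lies in $S_{t+1}$, then $\psi\in C\Psi_{t+1}(I)$. On the complementary event, use $|K_{t+1}|\le M_{t+1}$ and (5). $\square$

### 3.2. Contraction on One Window

Let $I$ be a window of level at most $Tm$. We call its $P$ subwindows of the next level *atoms* and arrange them cyclically. For an atom $z$ and $l_0\le l<l_0+\Lambda$, let $Q^\circ$ and $Q$ be the blocks of $q^l$ and $q^{l+1}$ atoms centered at $z$. The block $Q$ splits into $q$ consecutive translates $Q'$ of $Q^\circ$. For a function $f$ of atoms, define

$$\operatorname{osc}f=\frac1q\sum_{Q'}|f(Q')-f(Q)|.$$

Functions of cells are regarded as functions of atoms by averaging. The next lemma is a version of the standard pigeonholing of entropy over scales (compare Tao 2016).

**LEMMA 4.** *If $|f|\le F$ and $0<\eta<1$, then the average of $\operatorname{osc}f$ over $(l,z)$ is at most*

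$$\sqrt{2\log(1/\eta)/\Lambda}\;|f|(I)+4\eta F.$$

*Proof.* We treat the positive and negative parts separately, so let $f\ge0$. If $f(I)\le\eta F$, the average is at most $2\eta F$. Otherwise, normalize to $f(I)=1$, so that $f\le1/\eta$.

Let $f_l(z)=f(Q^\circ)$, and let $H_l\in[0,\log(1/\eta)]$ be the average of $f_l\log f_l$ over $z$. The density $f_{l+1}$ is the mean of $q$ translates of $f_l$. Hence $H_l-H_{l+1}$ is the mean relative entropy of these translates with respect to $f_{l+1}$. By Pinsker's inequality, the average of $\operatorname{osc}f$ over $z$ is at most $\sqrt{2(H_l-H_{l+1})}$. Averaging over $l$ and applying the Cauchy–Schwarz inequality finishes the proof. $\square$

**LEMMA 5.** *For $t=1,\dots,T$,*

$$\frac1P\sum_{\text{atoms }a}D_t(a)\le C\big(\gamma D(I)+D_{t+1}(I)\big)+C_\gamma\delta M.$$

*Proof.* Write $D=D(I)$, and write $X\lesssim Y$ for $X\le CY+C_\gamma\delta M$.

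A *frame* consists of a uniformly chosen pair $(l,z)$ and a uniformly chosen cell $k_0\in Q^\circ$. For a random variable $X$ that depends on the frame, let $[X]$ be its expectation averaged over frames. Frames in which $Q$ wraps around the end of $I$ contribute zero. They have probability at most $\delta$.

In every other frame, the following facts hold. Atoms have length at most $\delta^{T+1}|Q^\circ|$. The error in Lemma 2(3) is $O(\delta M|Q^\circ|)$ for $i,j\in Q$. Finally, for every $f$,

$$\Big|\operatorname*{avg}_{a\in Q}\,(\theta_z-\theta_a)f(a)\Big|\le|Q|\big(\operatorname{osc}f+|f|(Q)/q\big).\tag{7}$$

To see (7), replace $\theta_a$ by the midpoint of its block $Q'$ and use that these midpoints have mean $\theta_z$.

*Step 1: Classes of atoms.* Define the weight of an atom by

$$s_t(a)=\mathbb E_t\sum_{u\ge t}N_u(a;I)+\delta M_t.$$

Then $\delta M_t\le s_t\le CM_t$, $\ \mathbb E_ts_{t+1}\le s_t$, and $[s_t(Q)]+[s_t(Q^\circ)]\lesssim D$. By (6),

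$$y_t(\varphi^a_{t,k})=\sum_{k'}\alpha^a_{kk'}\,y_t(\varphi^I_{t,k'})\qquad\text{with }|\alpha^a_{kk'}|\le1.$$

Let $\mathcal P_0$ be the trivial partition of the atoms. We obtain $\mathcal P_t$ by refining $\mathcal P_{t-1}$ according to the integers $\lfloor\log_2(s_t(a)/M_t)\rfloor$ and $\lfloor\alpha^a_{kk'}/\delta\rfloor$. The partition $\mathcal P_t$ is $\mathcal F_t$-measurable, does not depend on the frame, and has at most $\delta^{-C}$ classes. For $\mathcal C\in\mathcal P_t$, let $\mathcal C^-\in\mathcal P_{t-1}$ be the class containing it, and put $p_{\mathcal C}=\mathbf 1_{\mathcal C}(Q)$ and $p^\circ_{\mathcal C}=\mathbf 1_{\mathcal C}(Q^\circ)$.

For $u\ge t$, let

$$O_{t,u}=\sum_{\mathcal C\in\mathcal P_t}\max_{\psi\in\Psi_u(I)}\operatorname{osc}\big(\mathbf 1_{\mathcal C}\hat K_u(\cdot,\psi)\big),\qquad O_t=O_{t,t}+\sum_{\mathcal C\in\mathcal P_t}\operatorname{osc}(\mathbf 1_{\mathcal C}s_t).$$

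Each maximum is attained at a vertex. Subtract from this vertex the combination of the $\varphi^I_{u,k}$ given by (6), and apply Lemma 3 with $\kappa=2p_{\mathcal C}$. With $O_{t,T+1}=0$, this yields

$$O_{t,u}\le\sum_{\mathcal C,k}\operatorname{osc}\big(\mathbf 1_{\mathcal C}\hat K_u(\cdot,\varphi^I_{u,k})\big)+C\,\mathbb E_uO_{t,u+1}+C\delta M_u.$$

The functions in this sum and the functions $\mathbf 1_{\mathcal C}s_t$ do not depend on the frame. We apply Lemma 4 to them in each scenario, with $\eta=\delta^{C+1}$, where $\delta^{-C}$ bounds the number of classes. Since $\sqrt{m/\Lambda}\le\gamma/q$, backward induction on $u$ gives

$$[O_t]\lesssim\gamma D/q.\tag{8}$$

*Step 2: Active atoms.* For each frame, we define decreasing sets $X_t$ of *active* atoms and, for each class, sets of cells $A(\mathcal C)\subseteq J(\mathcal C)$. We start with $X_0=Q^\circ$ and with $A=J=\{k_0\}$ for the class of $\mathcal P_0$.

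For $\mathcal C\in\mathcal P_t$ and $b\in X_{t-1}\cap\mathcal C$, let

$$g_t(b)=s_t(b)+\frac1{|Q^\circ|}\sum_{k\in A(\mathcal C^-)}\beta_t(b,k).$$

Set $g_t=0$ outside $X_{t-1}$. The atom $b\in X_{t-1}\cap\mathcal C$ belongs to $X_t$ if

$$A(\mathcal C^-)\subseteq S_t\qquad\text{and}\qquad\gamma\,(p_{\mathcal C}+p^\circ_{\mathcal C})\,g_t(b)\le(\mathbf 1_{\mathcal C}g_t)(Q^\circ).\tag{9}$$

Let $J(\mathcal C)$ consist of the cells of $S_t$ that lie in atoms of $X_t\cap\mathcal C$. Let $A(\mathcal C)$ index a spanner of the vectors $(\bar x_t(j),\theta_j\bar x_t(j))$, $j\in J(\mathcal C)$.

Little weight is lost in this process. By Markov's inequality, the atoms of $\mathcal C$ that violate the second condition in (9) make up a fraction of at most $\gamma(p_{\mathcal C}+p^\circ_{\mathcal C})$ of $Q^\circ$. The weight $s_t$ varies by at most a factor of $2$ on $\mathcal C$. By (5), violations of the first condition have expected weight $O(\delta M)$. Together with $\mathbb E_{t-1}s_t\le s_{t-1}$, induction shows that the lost weight $U_t=(\mathbf 1_{Q^\circ\setminus X_t}s_t)(Q^\circ)$ satisfies

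$$[U_t]\lesssim\gamma D.\tag{10}$$

*Step 3: Passing slack from one stage to the next.* Let $\mathcal C\in\mathcal P_t$, and let $j\in J(\mathcal C)$ lie in the atom $b$. We claim that there is $\psi\in C\Psi_t(I)$ such that, for all atoms $a\in Q$,

$$\beta_t(a,j)\le\sum_{k\in A(\mathcal C^-)}\beta_t(a,k)+(\theta_z-\theta_a)\hat K_t(a,\psi)+C|Q^\circ|\big(s_t(a)+g_t(b)\big).\tag{11}$$

Write $\iota_j$ for the unit mass at $j$, and suppose first that $t\ge2$. Since $j\in J(\mathcal C^-)$, there is a measure

$$\psi=\iota_j-\sum_{k\in A(\mathcal C^-)}\alpha_k\iota_k,\qquad|\alpha_k|\le1,$$

that annihilates both $\bar x_{t-1}$ and $\theta\bar x_{t-1}$. By (9), it is supported on $S_t\cap Q^\circ$. Therefore $\psi$ and the measure with masses $(\theta_k-\theta_z)\psi_k/|Q^\circ|$ both lie in $C\Psi_t(I)$. Lemma 2(2) gives a number $\omega$, independent of $a$, with

$$\beta_t(a,\psi)=\omega+(\theta_z-\theta_a)\hat K_t(a,\psi)+O\big(|Q^\circ|s_t(a)\big).$$

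For $t=1$, the same equation holds with $\psi=\iota_j-\iota_{k_0}$ by Lemma 2(3).

By (5), $\beta_t(b,j)\le\delta M_t|Q^\circ|$. Setting $a=b$ in the last equation thus shows $\omega\le C|Q^\circ|g_t(b)$. Since $\beta_t\ge0$, the claim (11) follows.

*Step 4: The slack is small.* We first bound $g_t$. Averaging Lemma 2(3) over $Q^\circ\times Q^\circ$, the terms containing $V$ and $\sigma_I$ cancel. Hence $[g_1(Q^\circ)]\lesssim D$. For $a\in X_t\cap\mathcal C$, inequality (11) gives $\beta_t(a,j)\le C|Q^\circ|(g_t(a)+g_t(b))$. Using this for $j\in A(\mathcal C)$, together with Lemma 2(1) and (9), we get

$$\mathbb E_t\,g_{t+1}(Q^\circ)\le s_t(Q^\circ)+C\sum_{\mathcal C\in\mathcal P_t}p^\circ_{\mathcal C}\max_{b\in X_t\cap\mathcal C}g_t(b)\le s_t(Q^\circ)+\frac C\gamma g_t(Q^\circ).$$

Here and below, an empty maximum is zero. It follows that

$$[g_t(Q^\circ)]\lesssim\gamma^{1-T}D.\tag{12}$$

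Now define

$$Y_t=\frac1{|Q|}\sum_{\mathcal C\in\mathcal P_t}\max_{j\in J(\mathcal C)}\big(\mathbf 1_{\mathcal C}\beta_t(\cdot,j)\big)(Q)\quad(t\ge1),\qquad Y_0=\frac{\beta_1(Q,k_0)}{|Q|}.$$

Multiply (11) by $\mathbf 1_{\mathcal C}(a)/|Q|$, average over $a\in Q$, and sum over $\mathcal C$. The first term on the right of (11) depends on $\mathcal C$ only through $\mathcal C^-$. By Lemma 2(1), it contributes at most $C\,\mathbb EY_{t-1}$ in expectation, and for $t=1$ it contributes at most $Y_0$. We bound the other terms by (7) and (9), and obtain

$$[Y_t]\le C[Y_{t-1}]+C[O_t]+\frac Cq\big[s_t(Q)+g_t(Q^\circ)/\gamma\big].\tag{13}$$

It remains to bound $Y_0$. By Lemma 2(3) and (7), its average over $k_0$ is at most

$$\frac{V(Q)-V(Q^\circ)}{|Q|}+O_1+\frac Cq s_1(Q)+C\delta M,$$

where $V(Q)$ is the average of $V(\theta_i)$ over $i\in Q$. Fix $l$ and put $F(z)=V(Q^\circ)$. Then $V(Q)-V(Q^\circ)$ is a mean of second differences $\frac12\big(F(z+d)+F(z-d)-2F(z)\big)$ with $0\le d\le q^{l+1}/2\le\delta P$. Summed over the consecutive atoms $z$ for which $Q$ does not wrap, each of these telescopes to at most $2d$ terms of size $M|Q|$. The first term therefore contributes $O(\delta M)$, and $[Y_0]\lesssim D/q$.

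Combining this with (8), (12), (13), and $q\ge\gamma^{-T-2}$ yields

$$[Y_t]\lesssim\gamma^2D.\tag{14}$$

*Step 5: Small slack makes $N_t$ small on atoms.* In every class $\mathcal C\in\mathcal P_t$ that meets $X_t$, fix one active atom $b$. Call $a\in Q\cap\mathcal C$ *served* if its distance from $Q^\circ$ is at least $\gamma|Q|$.

For a served atom $a$, let $K^*=K_t$ if $t\ge2$. If $t=1$, let $K^*=K_1-\sigma$, where $\sigma\in[-M,M]$ is the difference quotient of $V$ between $\theta_a$ and $\theta_b$. For $i\in a$ and $\varphi\in\Psi_t(b)$,

$$\beta_t(i,\varphi)=(\theta_b-\theta_a)K^*(i,\varphi)+O(\delta M_t|Q^\circ|).$$

For $t=1$, this is Lemma 2(3). For $t\ge2$, it follows from Lemma 2(2), where the constant is evaluated by averaging over $b$ and is bounded by (5). Consequently,

$$|K^*(i,\varphi)|\le\frac{\beta_t(i,|\varphi|)}{\gamma|Q|}+C\delta M_t.\tag{15}$$

Let $\psi$ be a vertex of $\Psi_t(a)$. Since $a$ and $b$ are in the same class, there are $|\alpha_k|\le1$ and $|\alpha_k'|\le C\delta$ such that

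$$\psi-\sum_k\alpha_k\varphi^b_{t,k}-\sum_k\alpha'_k\varphi^I_{t,k}$$

annihilates $y_t$. Apply Lemma 3 to this measure with the seminorm $|f(i)|$, and apply (15) to the $\varphi^b_{t,k}$. Maximizing over $\psi$ and averaging over $i\in a$, we find

$$N_t(a;a)\le\sum_k\frac{\beta_t(a,|\varphi^b_{t,k}|)}{\gamma|Q|}+C\,\mathbb E_tN_{t+1}(a;I)+C\delta M_t.$$

For $t=1$, we have used that $\sigma_a$ is at least as good a constant as $\sigma$.

The measures $\varphi^b_{t,k}$ are supported on $J(\mathcal C)$. Hence the served atoms contribute at most $CY_t/\gamma+C\,\mathbb E_tN_{t+1}(Q;I)+C\delta M_t$ to the average of $N_t(a;a)$ over $a\in Q$.

For the other atoms, we use $N_t(a;a)\le s_t(a)$. Those within $\gamma|Q|$ of $Q^\circ$ form a fraction $O(\gamma)$ of $Q$ in a fixed position relative to $z$. They contribute $\lesssim\gamma D$ after taking $[\,\cdot\,]$. The classes without an active atom contribute at most $U_t+qO_t$, because $f(Q)\le f(Q^\circ)+q\operatorname{osc}f$ for every $f$.

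Averaging over all frames gives each atom the same weight, and the wrapping frames contribute $O(\delta M)$. The lemma now follows from (8), (10), and (14). $\square$

### 3.3. The Stability Theorem

**THEOREM 1.** *There are $c,C>0$, depending only on $T$ and $n$, with the following property. Let $0<\varepsilon<1$. Consider two problems in $\mathfrak M(T,n,M)$, possibly on different probability spaces, whose optimal values satisfy $|V-\tilde V|\le\varepsilon$ on $\Theta$. Then there is a step function $e$ with*

$$\int_0^1e(\theta)\,d\theta\le CM\exp\Big(-c\sqrt{\log(1/\varepsilon)}\Big)$$

*such that $|g-\tilde g|\le e(\theta)$ for all $\theta\in\Theta$, $g\in\mathcal G_\varepsilon(\theta)$, and $\tilde g\in\tilde{\mathcal G}_\varepsilon(\theta)$. For almost every $\theta$, one may replace $g$ by $V'(\theta)$, or $\tilde g$ by $\tilde V'(\theta)$, or both.*

*Proof.* Let $D_t^l$ and $D^l$ be the averages of $D_t(I)$ and $D(I)$ over the windows of level $l$. They are non-increasing in $l$. Apply Lemma 5 on $T$ successive levels, with $t=T,T-1,\dots,1$ in this order. This gives

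$$D^{l+T}\le C\gamma D^l+C_\gamma\delta M.$$

We now fix $\gamma$ such that $C\gamma\le1/2$. Since $D^1\le2TM$, after $m$ repetitions we have

$$D^{Tm+1}\le C\delta M.\tag{16}$$

Let $I$ be a window of level $Tm+1$ with halves $I^-$ and $I^+$, and put $\tau_I=2(V(I^+)-V(I^-))/|I|$. Average Lemma 2(3) over $I^-\times I^+$ and over $I^+\times I^-$. Since $\beta_1\ge0$, we get $|\tau_I-\sigma_I|\le4D_1(I)+C\delta M$. Therefore

$$\operatorname*{avg}_{i\in I}|K_1(i,i)-\tau_I|\le5D_1(I)+C\delta M.$$

The same holds for the second problem, and $|\tau_I-\tilde\tau_I|\le4\varepsilon/|I|\le4\delta$ if $\varepsilon\le\Delta$. By (16), the average of $|K_1(i,i)-\tilde K_1(i,i)|$ over all cells is at most $C\delta M$.

On each cell, let $e$ be the supremum of $|g-\tilde g|$ over all $\theta$ in the cell, $g\in\mathcal G_\varepsilon(\theta)$, and $\tilde g\in\tilde{\mathcal G}_\varepsilon(\theta)$. The choices in the cells were arbitrary, so $\int e\le C2^{-m}M$ whenever $\varepsilon\le\Delta$. By (4), we can take $m$ to be the integer part of a constant multiple of $\sqrt{\log(1/\varepsilon)}$. If this $m$ is not large enough for Section 3.1, then $e=2M$ suffices. The last assertion follows from Lemma 1. $\square$

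The theorem applies to every tree, lattice, or sample approximation that belongs to the class and reproduces the values uniformly in $\theta$. If an approximation of size $N$ has value error at most $N^{-\alpha}$, its derivatives have average error $O(M\exp(-c\sqrt{\alpha\log N}))$. Vector parameters can be treated along coordinate lines.

We also obtain an envelope theorem for arbitrary distributions, with an exceptional set that does not depend on the solution method.

**COROLLARY 1.** *For a problem in $\mathfrak M(T,n,M)$, there is a Lebesgue null set outside of which $V'(\theta)$ exists and $\sup\{|g-V'(\theta)|:g\in\mathcal G_\varepsilon(\theta)\}\to0$ as $\varepsilon\downarrow0$.*

*Proof.* The supremum is monotone in $\varepsilon$. By Theorem 1, applied to two copies of the problem, it is bounded almost everywhere by functions whose integrals tend to zero. Fatou's lemma along a sequence $\varepsilon_k\downarrow0$ gives the claim. $\square$

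### 3.4. Sampling Derivatives in SDDP

Theorem 1 requires a small dual residual. Multipliers taken separately from the stage problems of a forward pass need not have one.

For example, maximize $x_1-2x_2$ subject to $0\le x_1\le2$ in the first stage and $x_1-x_2\le\theta$, $x_2\ge0$ in the second. Then $V(\theta)=\theta$. At the optimal state $x_1=\theta$, every number in $[0,2]$ is an optimal second-stage multiplier of the constraint containing $\theta$. The basic solutions give the estimates $0$ and $2$, although $V'=1$.

A suitable multiplier can be recovered from the cuts, as in classical nested decomposition (Ho and Manne 1974, Birge 1985). Consider SDDP on a finite lattice (Pereira and Pinto 1991, Löhndorf et al. 2013). Assume that stage $T$ carries only the zero cut and that all other cuts come from backward passes.

A cut $\alpha^k+\langle g^k,x_t\rangle$ is then built from dual solutions $(\lambda^{k,\nu},\rho^{k,\nu})$ at the successor nodes $\nu$. Here $\rho^{k,\nu}$ is a probability vector on the cuts at $\nu$. Let $(\lambda_1,\rho_1)$ be an optimal dual solution of the first-stage problem. Along a path of nodes $\nu_2,\dots,\nu_T$, set

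$$(\lambda_{t+1},\rho_{t+1})=\sum_k\rho_t(k)\,\big(\lambda^{k,\nu_{t+1}},\rho^{k,\nu_{t+1}}\big).$$

Dual feasibility in the stage problems and the construction of the cuts give

$$W_t^\top\lambda_t-c_t=\sum_k\rho_t(k)g^k=-\mathbb E_t[B_{t+1}^\top\lambda_{t+1}],$$

$$\sum_k\rho_t(k)\alpha^k=\mathbb E_t\Big[\langle\lambda_{t+1},h_{t+1}\rangle+\sum_k\rho_{t+1}(k)\alpha^k\Big].$$

Thus the residual vanishes, and the dual objective equals the SDDP upper bound. Suppose that the gap is at most $\varepsilon$ and that the SDDP policy and this multiplier form a dominated pair. Then they form an $\varepsilon$-solution of the lattice problem, and (2) can be sampled by simulating both along the same paths.

If the true problem and the parametric lattice problem belong to $\mathfrak M(T,n,M)$ and their values differ by at most $\varepsilon$, Theorem 1 bounds the bias of this estimator with respect to the true derivative.

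## 4. Examples Attaining the Rate

We now show that the rate in Theorem 1 cannot be improved for $T\ge2$, once $n$ and $M$ exceed absolute constants.

### 4.1. A Two-Stage Problem

**THEOREM 2.** *There are absolute constants $n_0$, $M_0$, and $C$ such that, for every $\varepsilon\in(0,1/2]$, the class $\mathfrak M(2,n_0,M_0)$ contains two problems with*

$$\sup_\Theta|V-\tilde V|\le\varepsilon\qquad\text{and}\qquad\int_0^1|V'-\tilde V'|\,d\theta\ge\exp\Big(-C\sqrt{\log(1/\varepsilon)}\Big).$$

*Both have finitely many scenarios, relatively complete recourse, and data that are affine in $\theta$. They differ in one cost coefficient, by at most $\varepsilon$. Their numbers of constraints and scenarios depend on $\varepsilon$.*

*Proof.* By the embedding theorem of Assouad (1983), there are absolute constants $p$ and $C_0\ge1$ and a map $F:\mathbb R\to\mathbb R^p$ with $F(0)=0$ and

$$|u-v|\le|F(u)-F(v)|^2\le C_0|u-v|\qquad\forall u,v\in\mathbb R.$$

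Let $\mu=500C_0^2$, $d=\lceil\sqrt{\log_2(1/\varepsilon)}\,\rceil$, $q=2^d$, and $r_b=(\mu q)^{-b}$. For a word $j\in\{0,\dots,q-1\}^d$, put

$$\theta_j=\sum_{b=1}^dj_br_b\in\Theta,\qquad\eta_j=\sum_{b=1}^dj_b\mu^{-b}r_b.$$

Suppose that $i$ and $j$ first differ in position $s$, and write $w=|i_s-j_s|r_s$. Since $\sum_{b>s}(q-1)r_b\le r_s/\mu$, the difference $\theta_j-\theta_i$ has the sign of $j_s-i_s$, and

$$w/2\le|\theta_i-\theta_j|\le2w,\qquad w/2\le\mu^s|\eta_i-\eta_j|\le2w.\tag{17}$$

Let $i^b$ be the word $i$ with all digits after position $b$ set to zero. Define

$$\ell_b(i,j)=6\mu^{b-1}|F(\eta_{i^b})-F(\eta_j)|^2-\frac{|F(\theta_{i^b})-F(\theta_j)|^2}{8C_0}-\frac{r_b}\mu.$$

We distinguish three cases. In the last two, (17) also applies to the pair $(i^b,j)$, with the same $s$ and $w$.

(a) If $i=j$ or $b<s$, then $\ell_b(i,j)=\ell_b(j,j)$. The first term is at most $6C_0r_b/\mu^3$, and the second has modulus at most $r_b/\mu$. Hence $-2r_b/\mu\le\ell_b(j,j)\le0$.

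(b) If $b=s$, the three terms lie in $[0,12C_0w/\mu]$, $[-w/4,-w/(16C_0)]$, and $[-w/\mu,0]$. Hence

$$\ell_b(i,j)\ge-|\theta_i-\theta_j|,\qquad\ell_b(i,j)-\ell_b(j,j)\le-\frac w{32C_0}.$$

(c) If $b>s$, the first term lies in $[3w,12C_0\mu^{b-s-1}w]$, and the other two lie in the same intervals as in (b). Hence

$$\ell_b(i,j)\ge|\theta_i-\theta_j|,\qquad\ell_b(i,j)-\ell_b(j,j)\le\mu^{b-s}w.$$

Let $\pi_b=\mu^{-2b}/q$ and $\zeta=\pi_dr_d/(64C_0)$. For $i\ne j$, the three cases give

$$\sum_b\pi_b\big(\ell_b(i,j)-\ell_b(j,j)\big)\le\pi_sw\Big(-\frac1{32C_0}+\frac1{\mu-1}\Big)\le-\zeta.\tag{18}$$

We now define the problems. Let $g_j=-\sum_b\pi_b\ell_b(j,j)$ and $f_j=j_d\bmod2$. The first-stage decision $x$ ranges over the convex hull of the points

$$x^j=\big(F(\theta_j),\,|F(\theta_j)|^2,\,F(\eta_j),\,|F(\eta_j)|^2,\,g_j,\,f_j\big).$$

Its reward is $g+\rho f$, where $g$ and $f$ are the last two coordinates and $\rho\in\{0,\zeta\}$. Expanding the squares shows that there is an affine function $x\mapsto\ell_b(i,x)$ with value $\ell_b(i,j)$ at $x^j$.

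The scenarios are the pairs $(b,k)$ with $1\le b\le d$ and $0\le k<q$. Scenario $(b,k)$ has probability $\pi_b$, and its second-stage problem is

$$\begin{aligned}\max_{y,z}\quad&z\\ \text{s.t.}\quad&(x,y)\in\operatorname{conv}\{(x^j,\operatorname{sign}(j_b-k))\}_j,\qquad z\le0,\\&z\le\ell_b(i,x)+(\theta-\theta_i)y\qquad\text{for all }i\text{ with }i_b=k,\end{aligned}$$

where $\operatorname{sign}0=0$. With the remaining probability, $y=z=0$. Denote the optimal value by $V_\rho(\theta)$.

The recourse is relatively complete. The variables $x$ and $y$ and the optimal $z\in[-3,0]$ are bounded by absolute constants. In each scenario $(b,k)$, the multipliers of the rows containing $z$ sum to one, so $|a'_2|\le1$. Moreover, $a_1'=0$ and $a''=0$. Both problems therefore lie in $\mathfrak M(2,n_0,M_0)$.

We claim that $V_\rho(\theta_j)=\rho f_j$ for every word $j$. At $\theta=\theta_j$, take

$$x=x^j,\qquad y=\operatorname{sign}(j_b-k),\qquad z=\ell_b(j,j)\mathbf 1_{\{j_b=k\}}\le0.$$

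Row $i$ holds with equality in case (a). Its right-hand side is non-negative in case (b), where $(\theta_j-\theta_i)y=|\theta_j-\theta_i|$, and also in case (c). This policy is feasible and has value $\rho f_j$.

Conversely, let $\theta=\theta_i$. Use row $i$ in the scenarios $(b,i_b)$ and $z\le0$ in all others. The objective is then at most $g+\rho f+\sum_b\pi_b\ell_b(i,x)$. By (18), this affine function is at most $\rho f_i$ at every point $x^j$. This proves the claim.

Since $f\in[0,1]$, we have $|V_\zeta-V_0|\le\zeta\le2^{-d^2}\le\varepsilon$ on all of $\Theta$. Along the $q^d$ points $\theta_j$ in increasing order, $V_\zeta-V_0$ alternates between $0$ and $\zeta$. Therefore

$$\int_0^1|V_\zeta'-V_0'|\,d\theta\ge(q^d-1)\zeta\ge\frac{(2\mu^3)^{-d}}{128C_0}\ge\exp\Big(-C\sqrt{\log(1/\varepsilon)}\Big).\qquad\square$$

The constraints can be traded for scenarios. Copy $x$ to the second stage, introduce a variable $u$ with the constraint $u=\theta y$, and impose each remaining inequality in a third-stage scenario of its own. The multiplier of $u=\theta y$ has modulus at most one. This gives three-stage examples with bounded numbers of both variables and constraints per stage, although without relatively complete recourse.

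### 4.2. Estimation from Samples

The obstruction applies to all estimators, including those based on difference quotients.

**COROLLARY 2.** *There are absolute constants $n_0$, $M_0$, and $C$ such that the following holds for every $N\ge2$. There is a two-stage model with two possible scenario distributions, both giving problems in $\mathfrak M(2,n_0,M_0)$, such that every estimator $\hat g:\Theta\to\mathbb R$ based on $N$ independent scenarios satisfies*

$$\mathbb E\int_0^1|\hat g-V'|\,d\theta\ge\exp\big(-C\sqrt{\log N}\big)$$

*under at least one of the two distributions.*

*Proof.* We use Le Cam's two-point method (see Tsybakov 2009). Take the construction above with $\varepsilon=(2N)^{-1/2}$. Instead of the reward $\rho f$, pay a random price $\pm1$ with mean $\rho$ on a second-stage copy of $f$. Let this price be independent of the rest of the scenario. The optimal values do not change.

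The relative entropy of the sample law for $\rho=\zeta$ with respect to that for $\rho=0$ is at most $N\zeta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors thus sum to at least $\frac12\int|V_\zeta'-V_0'|\,d\theta$, and Theorem 2 applies. $\square$

## 5. Conclusion

For MSLPs with smooth data, dominated primal and dual solutions, and fixed numbers of stages and variables, uniform convergence of optimal values implies $L^1$ convergence of their derivatives. The worst-case rate is $\exp(-c\sqrt{\log(1/\varepsilon)})$, up to the value of $c$. This justifies sampling the envelope formula on an approximate model, even for degenerate problems and matrix parameters, provided that the multipliers are approximately dual feasible. It also shows that polynomial rates require additional structure.

Two questions remain open. The constants in our proof deteriorate quickly with $T$ and $n$, and their true dependence on these quantities is unknown. Furthermore, our examples use either many constraints or a third stage without relatively complete recourse. It would be interesting to know whether the rate improves when both the number of constraints and all multipliers are bounded.

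## References

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111:429–448, 1983.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

J.R. Birge. Decomposition and partitioning methods for multistage stochastic linear programs. *Operations Research*, 33(5):989–1007, 1985.

J. Bolte, E. Pauwels, and C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.

J.F. Bonnans, Z. Cen, and T. Christel. Sensitivity analysis of energy contracts by stochastic programming techniques. In *Numerical Methods in Finance*. Springer, 2012.

D. Davis and D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. *Mathematics of Operations Research*, 47(1):209–231, 2022.

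V. Guigues, A. Shapiro, and Y. Cheng. Duality and sensitivity analysis of multistage linear stochastic programs. *European Journal of Operational Research*, 308(2):752–767, 2023.

J.K. Ho and A.S. Manne. Nested decomposition for dynamic models. *Mathematical Programming*, 6:121–140, 1974.

N. Löhndorf, D. Wozabal, and S. Minner. Optimizing trading decisions for hydro storage systems using approximate dual dynamic programming. *Operations Research*, 61(4):810–823, 2013.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

M.V.F. Pereira and L.M.V.G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52:359–375, 1991.

R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

F. Ruan. On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289, 2024.

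T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 4:e8, 2016.

G. Terça and D. Wozabal. Envelope theorems for multistage linear stochastic optimization. *Operations Research*, 69(5):1608–1629, 2021.

L. Tian and J.O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568, 2025.

L. Tian and J.O. Royset. Lipschitzian SLLNs for random functions. arXiv:2607.20411, 2026.

A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
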